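# Nearly Bayes-Optimal Regret for Batched Bandits: Thompson Sampling and General Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which pulls are made in batches and rewards may be delayed. Our benchmark is the Bayes-optimal policy for the same prior, batch size and delays. For every independent Gaussian prior and any number of arms, batched Thompson sampling has Bayesian regret within a logarithmic factor of this benchmark, and the factor is tight. For arbitrary independent priors we give an algorithm, built from one-armed problems, whose regret is within a factor $O(\log M)$ of optimal, where $M$ is the number of batches. We also show that approximating the optimal regret within a constant factor is NP-hard when $M$ is written in binary.

## 1 Introduction

Thompson sampling (TS) [19] plays each arm with the posterior probability that it is the best. In clinical trials and online experiments it is usually run in batches, and outcomes often arrive late. Chapelle and Li [3] found it robust to such delays. Karpov and Zhang [12] proposed batched versions that beat several competitors in experiments. They proved regret bounds for two arms, after inflating the posterior variance and adding a pruning step.

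These experiments suggest something stronger than a worst-case bound: that on the problem at hand, *no* batched policy does much better than TS. Agrawal and Goyal [1] observed that explaining the advantage of TS under delays would require lower bounds for the competing algorithms. The strongest competitor is the Bayes-optimal policy. It is defined by a dynamic program of exponential size, and the index theorem of Gittins [5] does not apply once there are batches or delays.

In this paper we compare with that policy directly, for each prior separately.

**Multi-Armed Bandits.** There are $N\ge2$ arms. Arm $i$ has an unknown distribution $\nu_i$ on pairs (reward, delay), with delays in $\{0,1,\dots,\infty\}$, and $\mu_i$ denotes its mean reward. The $\nu_i$ are drawn independently from known priors with $\mathbf E|\mu_i|<\infty$. Given $\nu_i$, the outcomes of the pulls of arm $i$ are i.i.d. Let $\Delta_i=\max_j\mu_j-\mu_i$.

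Play consists of $M$ batches of $B$ pulls, and $T=MB$. A pull made in batch $r$ with delay $d$ is reported at the end of batch $r+d$, and the learner sees which pull the report belongs to. At the start of batch $r$, a policy $\pi$ uses its history to choose pull counts $x_i^{(r)}$ that sum to $B$. We define

$$\mathrm{Reg}_M(\pi)=\mathbf E\sum_{r=1}^M\sum_{i=1}^N x_i^{(r)}\Delta_i,\qquad \mathrm{OPT}_M=\inf_\pi \mathrm{Reg}_M(\pi),$$

where the expectation includes the prior. Note that $\mathrm{OPT}_M$ is nondecreasing in $M$. The likelihood of any history factorizes over the arms, so the arms remain independent given the history. We use this fact throughout.

**Thompson Sampling.** Let $q_i^{(r)}$ be the posterior probability, at the start of batch $r$, that arm $i$ is the best. Batched TS gives arm $i$ an expected $Bq_i^{(r)}$ pulls in that batch.

We call an instance *Gaussian* if the following hold.

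- The means satisfy $\mu_i\sim\mathcal N(m_i,\sigma_i^2)$ with $\sigma_i>0$.
- The rewards of each arm are normal with a known positive variance, which may depend on the arm.
- The delays of each arm have an arbitrary fixed law and are independent of the means and rewards.

On such an instance the posteriors are Gaussian, and TS needs neither the horizon nor the delay laws.

**Our Contributions.** Our first result (Section 2) is that on every Gaussian instance,

$$\mathrm{Reg}_M(\mathrm{TS})=O(L)\cdot \mathrm{OPT}_M,\qquad L=\ln\Big(e+\frac{T\sum_i\sigma_i}{\mathrm{OPT}_M}\Big).$$

This holds for any number of arms, any batch size and any delays, without pruning or variance inflation. When the prior means are equal, $L=O(\ln(NM))$.

Our second result (Section 3) covers all independent priors, including those in which delays carry information about rewards. We give an algorithm that solves only one-armed problems linked by a single linear constraint. Its regret is

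$$O(1+\log M)\cdot\mathrm{OPT}_M .$$

The factor does not depend on the number of arms, the batch size, the priors or the delays. For Bernoulli rewards with arbitrary priors and fixed arm-dependent delays, the algorithm runs in time polynomial in $N$ and $T$.

Section 4 gives three lower bounds. The factor $L$ is tight for TS. For general priors, any algorithm that is not told the delays loses a factor $\Omega(N/\ln N)$. Finally, approximating $\mathrm{OPT}_M$ within $o(\ln\ln M)$ is NP-hard when $M$ is written in binary.

**Related Work.** Perchet et al. [13] and Gao et al. [4] determined the worst-case tradeoffs between regret and the number of batches, up to logarithmic factors. Batched TS was analyzed by Karpov and Zhang [12], Karbasi et al. [11], and Kalkanlı and Özgür [10]. Wu and Wager [18] analyzed TS under unrestricted delays, and Russo and Van Roy [15] gave Bayesian regret bounds for sequential TS. These bounds do not compare TS with the best policy for a given prior and feedback process.

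Guha and Munagala [7] made such a comparison for *mistakes*, that is, the number of pulls of arms other than the best. They proved that sequential TS is 2-competitive for two arms. Sellke and Valiant [16] recently proved this for any number of independent arms. Both results assume immediate feedback and do not weight mistakes by their gaps. From [16] we borrow the idea of taking two posterior samples and asking which has the larger maximum. Replaying stored outcomes to another policy, as in our Lemma 4, is a familiar device for delayed feedback [8, 9].

For delayed feedback, Guha, Munagala and Pál [8] and Guha and Munagala [6] approximate the optimal *reward* within a constant factor, provided the delays are at most about $T/\log T$. Such a guarantee permits regret linear in $T$. Our second algorithm uses the same type of relaxation, which goes back to Whittle [17]. It applies the relaxation to the improvement over a current leader, in phases of geometrically growing length as in minimum-latency algorithms [2]. We are not aware of earlier multiplicative guarantees against the Bayes-optimal *regret* for a given batch size and delay process.

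## 2 Gaussian-Prior Algorithm

Write $\mathcal H^{(r)}$ for the history before batch $r$. For each arm let

$$\theta_i=\max_{j\ne i}\mu_j,\qquad \Gamma_i=(\mu_i-\theta_i)_+ ,$$

and note that $\Delta_i=(\theta_i-\mu_i)_+$. Thus $\Delta_i$ is the cost of pulling arm $i$, and $\Gamma_i$ is a lower bound on the cost of pulling any other arm. We write $\varphi$ and $Q$ for the standard normal density and upper tail.

Algorithm 1 computes the probabilities $q_i^{(r)}$ once per batch and converts them into integer pull counts.

> **Algorithm 1: Batched-TS$(N,B)$**
>
> For $r=1,2,\dots$:
> 1. Compute $q_i^{(r)}=\Pr[\mu_i>\theta_i\mid\mathcal H^{(r)}]$ for every $i$.
> 2. Choose counts $x_i^{(r)}$ with sum $B$ by either of two rules.
>    - *Sampling:* draw $B$ arms independently from $q^{(r)}$.
>    - *Rounding:* round each $Bq_i^{(r)}$ up or down at random, preserving its mean.
> 3. Pull each arm $i$ exactly $x_i^{(r)}$ times.

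Two comments are in order.

1. Rounding can be done with one uniform $U\in[0,1)$, by taking $x_i=\lfloor U+B\sum_{j\le i}q_j\rfloor-\lfloor U+B\sum_{j<i}q_j\rfloor$.
2. With rounding, this is the proportional allocation of the unpruned variants tested in [12], applied to the exact posterior and to batches of equal size.

**Analysis.**

**Theorem 1.** *On every Gaussian instance, for all $B$, $M$ and $\Lambda\ge1$, Algorithm 1 satisfies*

$$\mathrm{Reg}_M(\mathrm{TS})\le 96(\Lambda+1)^2\,\mathrm{OPT}_M+e^{-\Lambda^2/2}\,T\sum_i\sigma_i .\tag{1}$$

*In particular, $\mathrm{Reg}_M(\mathrm{TS})\le 600\,L\cdot\mathrm{OPT}_M$.*

**Corollary 2.** *On every Gaussian instance, $\mathrm{Reg}_M(\mathrm{TS})\le O(\ln(NT))\cdot\mathrm{OPT}_M+\max_i\sigma_i$. If the prior means are equal, then $\mathrm{Reg}_M(\mathrm{TS})= O(\ln(NM))\cdot\mathrm{OPT}_M$.*

The first claim is (1) with $\Lambda^2=2\ln(NT)$. For the second, the first batch alone costs every policy at least $B\max_i\sigma_i/\sqrt{2\pi}$, so $L=O(\ln(NM))$.

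We prove Theorem 1 through a quantity that can be compared with the regret of TS and with the regret of any other policy. Let $\omega_i$ consist of $\nu_i$ and the outcomes of the first, second, third, … pull of arm $i$, all drawn in advance. Let $\mathcal G_i^{(r)}$ be generated by the history $\mathcal H^{(r)}$ of TS together with all $\omega_j$, $j\neq i$. Given $\mathcal G_i^{(r)}$, the threshold $\theta_i$ is known, while $\mu_i$ still has its posterior law. Define

$$\bar\Delta_i^{(r)}=\mathbf E[\Delta_i\mid\mathcal G_i^{(r)}],\qquad \bar\Gamma_i^{(r)}=\mathbf E[\Gamma_i\mid\mathcal G_i^{(r)}],\qquad W_i^{(r)}=\min\big\{q_i^{(r)}\bar\Delta_i^{(r)},\ \bar\Gamma_i^{(r)}\big\}.$$

We need one property of the two allocation rules.

**Lemma 3.** *Let $x$ be the count given to an arm of probability $q$. For every integer $d\ge0$,*
$$Bq\cdot\Pr[x<d]\le\mathbf E\min\{x,d\}.$$

*Proof.* Since $\mathbf Ex=Bq$, the claim is equivalent to $\mathbf E(x-d)_+\le Bq\Pr[x\ge d]$. This is an equality for $d=0$, so let $d\ge1$. Under sampling, the number of times the arm is drawn after its $d$-th draw has conditional mean at most $Bq$. Under rounding, $x-d\le\lceil Bq\rceil-1\le Bq$. ∎

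The next lemma shows that the $W_i^{(r)}$, which are computed along the run of TS, bound the regret of every policy from below.

**Lemma 4.** *For every policy $\pi$,*
$$B\sum_{r=1}^M\sum_{i=1}^N\mathbf E\,W_i^{(r)}\le3\,\mathrm{Reg}_M(\pi).$$

*Proof.* By fixing its coins, we may assume that $\pi$ is deterministic. Run $\pi$ and TS on the same $\omega_1,\dots,\omega_N$. Fix an arm $i$ and drop it from the notation. Let $y_s$ be the number of pulls of the arm in batch $s$ of $\pi$, and let $c_s=y_1+\dots+y_s$. Let $n^{(r)}$ be the number of pulls of the arm by TS before batch $r$.

We use a pointer to track how much of the run of $\pi$ has been reproduced by TS on this arm. Set $s_1=1$ and

$$d_r=(c_{s_r}-n^{(r)})_+,\qquad s_{r+1}=s_r+\mathbf 1\{x^{(r)}\ge d_r\}.$$

The pointer advances by at most one per batch, and it leaves $s$ only when TS has made $c_s$ pulls. In particular, $s_r\le r$.

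We claim that $s_r$, $y_{s_r}$ and $d_r$ are $\mathcal G^{(r)}$-measurable. For $s_r$ this follows by induction on $r$. Suppose $\pi$ makes its $k$-th pull of the arm in batch $u<s_r$. The pointer left $u$ no later than batch $r-(s_r-u)$, and TS had made its own $k$-th pull by then.

Hence the $k$-th pull is at least as old for TS, at the start of batch $r$, as it is for $\pi$ at the start of batch $s_r$. So TS knows whether and when that pull was reported to $\pi$ before batch $s_r$, and with what reward. The other arms are fully known to $\mathcal G^{(r)}$. We can therefore replay $\pi$ up to and including its choice for batch $s_r$, which proves the claim.

By definition, $W^{(r)}\le q^{(r)}\bar\Delta^{(r)}$. Also $W^{(r)}\le\min\{\bar\Delta^{(r)},\bar\Gamma^{(r)}\}$, so

$$BW^{(r)}\le y_{s_r}\bar\Delta^{(r)}+(B-y_{s_r})\bar\Gamma^{(r)}.$$

We use the first bound when the pointer stays and the second when it moves. By Lemma 3,

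$$BW^{(r)}\le\bar\Delta^{(r)}\,\mathbf E\big[\min\{x^{(r)},d_r\}\mid\mathcal G^{(r)}\big]+\big(y_{s_r}\bar\Delta^{(r)}+(B-y_{s_r})\bar\Gamma^{(r)}\big)\Pr\big[x^{(r)}\ge d_r\mid\mathcal G^{(r)}\big].$$

Given $\mathcal G^{(r)}$, the count $x^{(r)}$ is independent of the means. Taking expectations gives

$$B\,\mathbf EW^{(r)}\le\mathbf E\Big[\min\{x^{(r)},d_r\}\,\Delta+\mathbf 1\{x^{(r)}\ge d_r\}\big(y_{s_r}\Delta+(B-y_{s_r})\Gamma\big)\Big].$$

Now sum over $r$. The term $\min\{x^{(r)},d_r\}$ counts only pulls whose serial number is at most $c_M$, so these terms sum to at most $c_M$. The pointer leaves each value $s\le M$ at most once. Writing $C_i$ for the total number of pulls of arm $i$ by $\pi$, we obtain

$$B\sum_r\mathbf EW_i^{(r)}\le\mathbf E\big[2C_i\Delta_i+(T-C_i)\Gamma_i\big].$$

Only the best arm can have $\Gamma_i>0$, and then $\Delta_j\ge\Gamma_i$ for all $j\ne i$. Thus $\sum_i(T-C_i)\Gamma_i\le\sum_jC_j\Delta_j$. Summing over $i$ proves the lemma. ∎

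The last lemma bounds the regret of one TS pull by the same quantities. It is the only place where we use normality.

**Lemma 5.** *For every batch $r$ and every $\Lambda\ge1$,*

$$\sum_iq_i^{(r)}\,\mathbf E[\Delta_i\mid\mathcal H^{(r)}]\le32(\Lambda+1)^2\sum_i\mathbf E[W_i^{(r)}\mid\mathcal H^{(r)}]+e^{-\Lambda^2/2}\sum_i\sigma_i .$$

*Proof.* Condition on $\mathcal H^{(r)}$ throughout and omit $r$. The means are independent, with $\mu_i\sim\mathcal N(\hat m_i,\hat\sigma_i^2)$ and $\hat\sigma_i\le\sigma_i$. Let $\mu'$ be an independent copy of $\mu$, with thresholds $\theta_i'$. Let $A$ and $A'$ be the best arms of $\mu$ and $\mu'$.

The left-hand side, which we call $\rho$, equals $\mathbf E[\mu_A-\mu'_A]$. By symmetry, the event $A=A'$ contributes zero. Hence

$$\rho=\sum_i\mathbf E\big[(\mu_i-\mu_i')\mathbf 1_{E_i}\big],\qquad E_i=\{A=i\ne A'\}=\{\mu_i>\theta_i,\ \mu_i'<\theta_i'\}.\tag{2}$$

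On $E_i$, define the margin

$$U_i=\min\{\mu_i-\theta_i,\ \theta_i'-\mu_i',\ |\mu_i-\theta_i'|\}.$$

Put $K=\Lambda+1$. We first show that

$$\mathbf E\big[(\mu_i-\mu_i')\mathbf 1_{E_i}\big]\le16K^2\,\mathbf E[U_i\mathbf 1_{E_i}]+\hat\sigma_ie^{-\Lambda^2/2}.\tag{3}$$

Condition on $\theta_i$ and $\theta_i'$, and set

$$Z=\frac{\mu_i-\hat m_i}{\hat\sigma_i},\quad Z'=\frac{\hat m_i-\mu_i'}{\hat\sigma_i},\quad u=\frac{\theta_i-\hat m_i}{\hat\sigma_i},\quad u'=\frac{\hat m_i-\theta_i'}{\hat\sigma_i}.$$

Then $Z$ and $Z'$ are independent standard normals, $E_i=\{Z>u,\,Z'>u'\}$, and $\mu_i-\mu_i'=\hat\sigma_i(Z+Z')$.

If $\max\{u,u'\}>\Lambda$, then

$$\mathbf E[(Z+Z')\mathbf 1_{E_i}]=\varphi(u)Q(u')+\varphi(u')Q(u)\le\varphi(\Lambda)+Q(\Lambda)\le e^{-\Lambda^2/2}.$$

Otherwise we use the standard bound $\varphi(t)/Q(t)\le t+1$ for $t\ge0$. It shows that, given $E_i$, each of $Z$ and $Z'$ has mean at most $K$ and density at most $K$. The bound on the means gives $\mathbf E[\mu_i-\mu_i'\mid E_i]\le2K\hat\sigma_i$.

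Since $U_i=\hat\sigma_i\min\{Z-u,\,Z'-u',\,|Z+u'|\}$, the bound on the densities gives $\Pr[U_i\le\hat\sigma_it\mid E_i]\le4Kt$. Therefore $\mathbf E[U_i\mid E_i]\ge\hat\sigma_i/(8K)$. This proves (3).

Next we bound the margins. Let

$$V_i=\mathbf 1\{A=i\}\,\big(\min\{\mu_i-\theta_i',\ \theta_i'-\mu_i'\}\big)_+,$$
$$V_i'=\mathbf 1\{A'=i\}\,\big(\min\{\mu_i'-\theta_i,\ \theta_i-\mu_i\}\big)_+ .$$

Suppose that $A=i$ and $A'=j\ne i$, so that $\theta_i'=\mu_j'$ and $\theta_j=\mu_i$. If $\mu_i\ge\theta_i'$, then $U_i\le V_i$. Otherwise, using $\theta_i\ge\mu_j$,

$$U_i\le\min\{\mu_j'-\mu_i,\ \mu_i-\mu_j\}=V_j'.$$

The variables $V_i$ and $V_i'$ have the same law, so

$$\sum_i\mathbf E[U_i\mathbf 1_{E_i}]\le2\sum_i\mathbf EV_i'.\tag{4}$$

Finally, $V_i'\le\mathbf 1\{A'=i\}\Delta_i$ and $V_i'\le(\mu_i'-\theta_i)_+$. Given $\theta_i$, these two bounds have means $q_i\bar\Delta_i$ and $\bar\Gamma_i$. Hence $\mathbf EV_i'\le\mathbf EW_i$. Combining this with (2), (3) and (4) proves the lemma. ∎

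We can now prove Theorem 1. The regret of batch $r$ is $B$ times the expectation of the left-hand side in Lemma 5. Summing over $r$, applying Lemma 4, and taking the infimum over $\pi$ gives (1). For $\Lambda=\sqrt{2L}$, the last term of (1) is at most $\mathrm{OPT}_M$, and $(\Lambda+1)^2\le6L$. This gives the second claim.

## 3 General-Prior Algorithm

We now allow arbitrary independent priors on the $\nu_i$. A good policy must then prefer arms that are quick to evaluate, and the probabilities $q_i^{(r)}$ do not reveal which these are (Theorem 11).

A *trial of depth $m$* for arm $i$ is a randomized rule that runs for $m$ steps. In each step it requests some number of fresh pulls of arm $i$, with at most $H=mB$ requests in total. It sees only the outcomes of its own pulls. A pull requested in step $u$ with delay $d$ is shown to it at the end of step $u+d$. We write $n_i$ for its total number of requests.

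Given an arm $\ell$ with posterior mean $\lambda$, we choose one trial for every other arm through the program

$$v=\sup\Big\{\sum_{i\ne\ell}g_i\ :\ \sum_{i\ne\ell}\mathbf E\,n_i\le\frac H2\Big\},\qquad g_i=\mathbf E[n_i(\mu_i-\lambda)].\tag{5}$$

The expectations are under the current posterior. Each term involves a single arm. A trial with $g_i<0$ can always be replaced by the empty trial.

Algorithm 2 works in phases. Each phase first pulls the current leader, and then tries the other arms against it in parallel.

> **Algorithm 2: Leader-and-Trials$(N,B)$**
>
> For $j=0,1,2,\dots$, set $m=2^j$ and $H=mB$, and repeat the following phase 22 times.
> 1. Let $\ell$ be an arm with the largest posterior mean.
> 2. Give all pulls in the next $m$ batches to $\ell$. Let $\lambda$ be its new posterior mean.
> 3. Choose trials feasible for (5), with every $g_i\ge0$ and $\sum_ig_i\ge v/2$.
> 4. During the next $3m$ batches, run the trials together, step by step, with independent coins. A step with $R$ requests in total takes $\max\{1,\lceil R/B\rceil\}$ batches. Give all spare pulls to $\ell$. Abandon the trials if they have not finished after $3m$ batches.

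Every step takes at least one batch, so each report arrives by the time its trial is due to see it. Early reports are withheld from the trial until then. The algorithm does not need to know $M$.

**Analysis.**

**Theorem 6.** *For all independent priors and all $B$ and $M$, Algorithm 2 has regret at most*

$$800\sum_{j=0}^{\lfloor\log_2M\rfloor}\mathrm{OPT}_{2^j}\ \le\ 800\,(1+\log_2M)\,\mathrm{OPT}_M .$$

If $\mathrm{OPT}_m\le R\,(m/M)^\alpha$ for all $m\le M$ and a fixed $\alpha>0$, the first bound is $O(R)$. So no logarithm is lost against a polynomial regret curve.

**Corollary 7.** *Suppose rewards are Bernoulli, each arm has a known fixed delay, and the priors are arbitrary and are given by their first $2T+1$ moments. Then regret $O(1+\log M)\cdot\mathrm{OPT}_M$ is achieved by solving $O(1+\log M)$ linear programs of size polynomial in $N$ and $T$.*

Fix a phase of depth $m$. Let $\ell'$ be the leader of the next phase, and put $\varepsilon=\mathbf E\Delta_\ell$ and $\varepsilon'=\mathbf E\Delta_{\ell'}$. Let $\mathcal H$ be the history at the start of the phase and $\mathcal H'$ the history after Line 2. Histories here include the coins used so far.

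The first lemma says that if some policy improves on the leader, then independent trials do too.

**Lemma 8.** $\mathbf Ev\ge(H\varepsilon-\mathrm{OPT}_m)/2$.

*Proof.* Let $\pi$ be a deterministic policy for $m$ batches. Consider an imaginary run of $\pi$ from its initial state. Its $k$-th pull of $\ell$ receives the outcome of the $k$-th pull in Line 2. Its other pulls receive fresh outcomes. Let $C_i$ be its total number of pulls of arm $i$.

Given $\mathcal H$ and the distributions $\nu_i$, these outcomes have the same law as in an ordinary run. Hence $\mathbf E\sum_iC_i\Delta_i=\mathrm{Reg}_m(\pi)$.

The policy $\pi$ cannot make its $k$-th pull of $\ell$ before batch $\lceil k/B\rceil$, which is when Line 2 made that pull. So everything $\pi$ sees of arm $\ell$ is determined by $\mathcal H'$. Given $\mathcal H'$, the counts $C_i$ are therefore independent of $\mu_\ell$, and

$$\sum_{i\ne\ell}\mathbf E[C_i(\mu_i-\lambda)\mid\mathcal H']=\sum_i\mathbf E[C_i(\mu_i-\mu_\ell)\mid\mathcal H']=\mathbf E\Big[H\Delta_\ell-\sum_iC_i\Delta_i\,\Big|\,\mathcal H'\Big].\tag{6}$$

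For each $i\ne\ell$, define a trial as follows. With probability $1/2$ it does nothing. Otherwise it draws the arms other than $i$ and $\ell$ from their posteriors, generates their outcomes privately, and reads the reports of arm $\ell$ from $\mathcal H'$. It then simulates $\pi$, requesting a real pull whenever $\pi$ pulls arm $i$.

When this trial is active, $(n_i,\mu_i)$ has the same conditional law as $(C_i,\mu_i)$. The trials are thus feasible for (5), and their value is half of (6). Take expectations and the infimum over $\pi$. ∎

The second lemma bounds the cost and the progress of a phase.

**Lemma 9.** *The regret of the phase is at most $6H\varepsilon$, and $\varepsilon'\le\varepsilon-\mathbf Ev/(8H)$.*

*Proof.* Condition on $\mathcal H'$, and let $n_i$ be the number of requests that trial $i$ would make if run to the end. The pairs $(n_i,\mu_i)$ for $i\ne\ell$ and the variable $\mu_\ell$ are all independent. Sums below range over arms other than $\ell$.

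The phase has $4H$ pulls, so its regret is at most $4H\Delta_\ell+\sum_in_i\Delta_i$. Since $\Delta_i=\Delta_\ell-(\mu_i-\mu_\ell)$,

$$\mathbf E[n_i\Delta_i]=\mathbf E[n_i\Delta_\ell]-g_i\le\mathbf E[n_i\Delta_\ell].$$

Write $\Delta_\ell=(\theta_i-\mu_\ell)+\Gamma_i$. The first summand is independent of $n_i$ and lies in $[0,\Delta_\ell]$. For the second we use $n_i\le H$ and $\sum_i\Gamma_i\le\Delta_\ell$. This gives

$$\sum_i\mathbf E[n_i\Delta_\ell]\le\Big(\frac H2+H\Big)\mathbf E\Delta_\ell .$$

Averaging over $\mathcal H'$ proves the first claim.

For the second claim, define

$$w_i=\frac{n_i}{2H}\,\mathbf 1\Big\{\sum_{k\ne i}n_k\le H\Big\}.$$

If any of these indicators equals one, there are at most $2H$ requests in all. The trials then finish within $m+2H/B=3m$ batches, and $\sum_iw_i\le1$. If the trials do not finish, every $w_i$ is zero. In both cases the weights are known at the end of the phase.

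The next leader has the largest posterior mean at that time, so

$$\mathbf E[\mu_{\ell'}-\mu_\ell]\ge\sum_i\mathbf E[w_i(\mu_i-\mu_\ell)]=\sum_i\frac{g_i}{2H}\Pr\Big[\sum_{k\ne i}n_k\le H\Big].$$

By Markov's inequality each probability is at least $1/2$. The right-hand side is therefore at least $v/(8H)$. Average over $\mathcal H'$. ∎

*Proof of Theorem 6.* By Lemmas 8 and 9, every phase satisfies $\varepsilon'\le\varepsilon$ and

$$\varepsilon'\le\frac{15}{16}\,\varepsilon+\frac{\mathrm{OPT}_m}{16H}.$$

Let $\varepsilon_j$ be the value of $\varepsilon$ in the first phase of depth $2^j$, and let $z_j=2^jB\varepsilon_j$. Then $z_0=\mathrm{OPT}_1$. Since $(15/16)^{22}<1/4$,

$$z_{j+1}\le\frac{z_j}{2}+2\,\mathrm{OPT}_{2^j}.$$

With $J=\lfloor\log_2M\rfloor$, summing gives $\sum_{j\le J}z_j\le6\sum_{j\le J}\mathrm{OPT}_{2^j}$.

By Lemma 9, the phases of depth $2^j$ have total regret at most $132z_j$. They begin after $88(2^j-1)$ batches, so only $j\le J$ matters. Gaps are nonnegative, so stopping in the middle of a phase can only reduce the regret. The total is at most $792\sum_{j\le J}\mathrm{OPT}_{2^j}$. ∎

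*Proof of Corollary 7.* We use blocks, as in [8]. If arm $i$ has delay $d_i$, cut the $m$ steps into blocks of $d_i+1$ steps, with a single block if $d_i\ge m$. The requests in a block depend only on outcomes from earlier blocks. We can therefore move them all to the first step of the block.

A trial is then a Markov decision process whose state consists of the block number, the number of pulls and the number of successes. It has $O(mH^2)$ states and at most $H+1$ actions per state. Its transition probabilities and posterior means are determined by the given moments. Both $\mathbf En_i$ and $g_i$ are linear in the state-action probabilities. Thus (5) is a linear program with $O(NmH^3)$ variables, and $H\le T$. ∎

## 4 Lower Bounds

We begin by showing that Theorem 1 has the right factor.

**Theorem 10.** *For all $B$, $M$ and $z\ge1$, there is a two-armed Gaussian instance with $L=\Theta(z^2)$ and $\mathrm{Reg}_M(\mathrm{TS})\ge z^2\,\mathrm{OPT}_M$.*

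*Proof.* Let $\mu_1\sim\mathcal N(z,1/2)$ and $\mu_2\sim\mathcal N(0,1/2)$, and let all delays equal $M$. Then $\mathbf E\Delta_1=\psi$ and $\mathbf E\Delta_2=\psi+z$, where

$$\psi=\varphi(z)-zQ(z)=\varphi(z)\int_0^\infty u\,e^{-zu-u^2/2}\,du .$$

The integral is $\Theta(z^{-2})$ and at most $z^{-2}$. Hence $\mathrm{OPT}_M=T\psi$ and $L=\Theta(z^2)$. TS gives arm 2 an expected fraction $Q(z)$ of the pulls, so its regret is $T(\psi+zQ(z))=T\varphi(z)$. ∎

For general priors, no algorithm that ignores the delay laws can match Theorem 6.

**Theorem 11.** *For every algorithm that is not told the delays, there is a Bernoulli instance with fixed delays on which $\mathrm{OPT}_M\le2$ and the algorithm has regret $\Omega(N/\ln N)$.*

*Proof.* Let $B=1$ and $M=N$, and let each $\mu_i$ be uniform on $\{0,1\}$. A uniformly random set of $k=\lceil\log_2N\rceil$ arms has delay zero, and the other arms never report. A policy that knows this set can try its arms until it sees a reward of one. Its regret is at most $1+N2^{-k}\le2$.

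An algorithm that does not know the set misses it in the first $\lfloor N/(2k)\rfloor$ pulls with probability at least $1/2$. On that event, each of these pulls has expected gap $1/2-2^{-N}\ge1/4$. The bound therefore holds for some choice of the set. ∎

Finally, we show that solving one-armed problems is not enough to make the problem easy.

**Theorem 12.** *Suppose the priors have finite support, and the delays and $M$ are written in binary. For some constant $c>0$, it is NP-hard to approximate $\mathrm{OPT}_M$ within a factor $c\ln\ln M$. This holds even when $B=1$ and every $\nu_i$ is a point mass.*

*Proof.* For some $c_0>0$, it is NP-hard to approximate the minimum size $\kappa$ of a set cover of $\{1,\dots,J\}$ within a factor $c_0\ln J$ [14]. Given such an instance with $J\ge2$, put

$$t_j=J^{2j},\qquad M=t_{J+1},\qquad p=\frac1{4J},\qquad p_j=\frac p{Jt_j}.$$

For each set $F$, create $R=\lceil\log_2(M/p)\rceil$ independent arms. Each has one of the following types.

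- With probability $p$ it has type 0, with reward 0 and delay 0.
- With probability $p_j$, for $1\le j\le J$, it has type $j$, with reward 0. Its delay is $t_j$ if $j\in F$ and $t_{j+1}$ otherwise.
- With the remaining probability it is *good*, with reward 1 and infinite delay.

An arm fails to be good with probability at most $2p=1/(2J)$. We show that $\kappa p/2\le\mathrm{OPT}_M\le7\kappa p$. This proves the theorem, since the construction has polynomial size and $\ln\ln M=O(\ln J)$.

*Upper bound.* An *attempt* takes one unused arm for each set in a minimum cover and pulls each of them once. At a later time $t$, measured from the start of the attempt, it pulls an arm whose set contains $j$ if $t_j+J<t\le t_{j+1}+J$. While $t\le t_1+J$ it pulls its first arm. The first report from one of its arms ends the attempt and starts a new one.

An attempt pulls each type-0 arm at most once. It pulls no type-$j$ arm after time $t_j+J$, since that arm would already have reported. Its expected regret is therefore at most

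$$\kappa p+\sum_jp_j(t_j+J)\le3\kappa p.$$

It ends early with probability at most $\kappa/(2J)\le1/2$. Hence $\mathrm{OPT}_M\le6\kappa p+M2^{-R}\le7\kappa p$.

*Lower bound.* Fix a deterministic policy, and consider the sequence it plays if nothing is ever reported. Let $S$ contain the first $\kappa$ distinct arms of this sequence, or all of them if there are fewer. Fix one arm outside $S$. For $i\in S$, let $G_i$ be the event that this extra arm and all arms of $S\setminus\{i\}$ are good. Then $\Pr[G_i]\ge1/2$, and $G_i$ is independent of arm $i$.

Suppose $|S|=\kappa$. When $G_i$ holds and arm $i$ has type 0, the policy follows the sequence up to its first pull of $i$, and that pull has gap one. The regret is at least $\kappa p/2$.

Suppose $|S|<\kappa$. Then some element $j$ lies in none of the corresponding sets. When $G_i$ holds and arm $i$ has type $j$, nothing is reported during the first $t_{j+1}$ batches, and every pull of $i$ has gap one. Summing over $i\in S$, the regret is at least $t_{j+1}p_j/2=Jp/2\ge\kappa p/2$. ∎

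## 5 Concluding Remarks

We have shown that with Gaussian priors, no policy improves on batched Thompson sampling by more than a logarithmic factor, whatever the number of arms, the batch size and the delays. For arbitrary independent priors, one-armed problems suffice to come within $O(\log M)$ of the optimal regret. We have not optimized the constants.

These guarantees are Bayesian and assume a correct prior and equal batch sizes. They do not cover the frequentist tradeoffs for growing batches studied in [12]. For general priors, a gap remains between the factors $\ln\ln M$ and $\log M$. Theorem 12 also leaves open whether a constant factor is possible in time polynomial in $T$, or for Bernoulli rewards without delays.
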